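\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Smoothed Games and Adaptive Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a smoothed analysis of the learning of pure Nash equilibria. Take \emph{any} game without indifferences that has $n$ players and a bounded number of actions per player, and change each best-response independently with probability $\delta\leq 1/10$. We show that if $\delta\geq(1/3+\eps)\log(n)/n$ then, conditional on the perturbed game having a pure Nash equilibrium, the random-order best-response dynamic converges to one with probability tending to~1, from any initial profile fixed in advance. The same holds for the best-response dynamic with inertia when each player revises with probability at most $1/n$. The constant $1/3$ is best possible for these dynamics, and no uncoupled, stationary, 1-recall dynamic has such a guarantee when $\delta=o(1/n)$. Convergence at the threshold is not explained by connectivity: with $k$ actions per player, the noise needed to make every game weakly acyclic, or connected, with high conditional probability is $1-k^{-1/4}$, respectively $1-k^{-1/2}$.
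\end{abstract}

\section{Introduction}

Do players who follow decentralised rules of thumb end up at a Nash equilibrium? In the worst case they do not. \citet{hart2003,hart2006} showed that every \emph{simple} dynamic, in which a player sees only her own preferences and the last action profile, fails to converge in some game that has a pure Nash equilibrium. On average they do. \citet*{johnston2023} showed that, when there are many more players than actions, almost every generic game with a pure Nash equilibrium is \emph{connected}: best-response paths lead from every non-equilibrium profile to every pure equilibrium. The best-response dynamic with inertia, which is simple, converges in all such games.

The second answer is a statement about the uniform distribution on games, and \citeauthor{johnston2023} list this first among the caveats to their work. Games that arise in applications have structure. They make up a negligible fraction of all games, so a counting theorem leaves open the possibility that they, and most games near them, are exceptional. In the theory of algorithms, the corresponding gap between the worst case and the average case is addressed by smoothed analysis \citep{spielman2004}: an adversary chooses the input, and the input is then perturbed slightly at random.

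This paper carries out such an analysis for learning in games. An adversary chooses a generic $n$-player game and an initial profile. Each entry in each player's table of best-responses is then changed independently with probability~$\delta$. The perturbation is made once, before play begins, and the players make no mistakes afterwards. We ask how large $\delta$ has to be for play to find a pure Nash equilibrium of the perturbed game whenever there is one. For a bounded number of actions per player, our findings are as follows.

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item A vanishing amount of noise is enough, whatever the original game (Theorem~\ref{thm:main}).
\begin{quote}
\emph{If $(1/3+\eps)\log(n)/n\leq\delta\leq 1/10$ then, conditional on the perturbed game having a pure Nash equilibrium, play converges to one with probability $1-o(1)$.}
\end{quote}
Here play follows either the random-order best-response dynamic, or the best-response dynamic with inertia in which each player revises with probability at most $1/n$. The estimate is uniform over games and initial profiles, and it holds even when the existence of an equilibrium is exponentially unlikely. It also holds if, instead, payoffs in $[0,1]$ receive independent Gaussian shocks with standard deviation $(2\log n)^{-1/2}$ (Corollary~\ref{cor:gauss}).

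\item The threshold $\log(n)/(3n)$ is sharp for these dynamics. Below it, there is a game in which their conditional probability of converging tends to zero from every initial profile (Theorem~\ref{thm:lower}). No other simple dynamic can lower the order of the threshold by more than a logarithmic factor, because the Hart--Mas-Colell impossibility survives noise of order $o(1/n)$ (Proposition~\ref{prop:simple}).

\item Connectivity needs far more noise than convergence does. With $k$ actions per player, the worst-case threshold is $\delta=1-k^{-1/2}$ for connectedness and $\delta=1-k^{-1/4}$ for weak acyclicity (Theorem~\ref{thm:conn}). At the noise level in (i), the perturbed game may still contain exponentially many cycles from which play cannot escape. Play converges because it is likely to meet an equilibrium before it meets any of them.
\end{enumerate}

\paragraph{Roadmap.} Sections~\ref{sec:games} and~\ref{sec:notions} set out the model. Section~\ref{sec:main} states the main results, compares them with earlier work, and outlines the proofs. Section~\ref{sec:simple} turns to simple dynamics in general, and Section~\ref{sec:disc} to limitations. The main proofs are in Appendices~\ref{app:prelim}--\ref{app:conn}.

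\section{Games and perturbations}\label{sec:games}

A \emph{game} has players $[n]=\{1,\dots,n\}$, an action set of size $k_i\geq2$ for each player~$i$, and for each player a complete and transitive preference relation on the set $V$ of action profiles. We write $K=\max_i k_i$. Logarithms are natural unless a base is shown.

For $a\in V$, the \emph{line} $\ell_i(a)$ through $a$ in \emph{direction} $i$ is the set of $k_i$ profiles that agree with $a$ outside coordinate $i$. A game is \emph{generic} if each player $i$ ranks the profiles on each line in direction $i$ strictly. Her favourite profile on such a line is its \emph{winner}, and the other profiles \emph{lose} the line. A \emph{pure Nash equilibrium} is a profile that wins all $n$ of its lines.

\begin{definition}
Let $g$ be a generic game and let $0<\delta\leq 1-1/\min_i k_i$. The \emph{$\delta$-perturbation} $g^\delta$ is the following random game. Independently for each line, with probability $\delta$ we choose one of its losing profiles uniformly at random, and exchange it with the winner in the preferences of the corresponding player.
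\end{definition}

Thus $g^\delta$ is generic, and about a $\delta$ fraction of its best-responses differ from those of $g$. If every player has $k$ actions and $\delta=1-1/k$, then the winners are independent and uniform, as in the model of \citet{johnston2023}.

\section{Notions of connectivity and dynamics}\label{sec:notions}

The \emph{best-response graph} of a generic game has vertex set $V$ and, in each line, an edge from every losing vertex to the winner. Its sinks are the pure Nash equilibria. A vertex \emph{reaches} itself and every vertex to which it has a directed path. The game is \emph{weakly acyclic} if every vertex reaches a sink. It is \emph{connected} if there is a sink and each non-sink reaches all the sinks.

A set of vertices is \emph{closed} if no edge leaves it. A \emph{trap} is a minimal non-empty closed set with more than one vertex. Traps are strongly connected and contain no sinks, and every vertex reaches a sink or a trap.

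A \emph{best-response dynamic} is specified by the distribution of a random set $I\subseteq[n]$ of revising players. Let $I_0,I_1,\dots$ be independent copies of $I$, independent of the game. Given the profile $a^t$, each player in $I_t$ switches to her best-response to $a^t$ and the others keep their actions, which gives $a^{t+1}$. Play \emph{converges} if $a^t$ is eventually constant and equal to a pure Nash equilibrium.

\begin{definition}
For $\kappa\in(0,1]$, a best-response dynamic is \emph{$\kappa$-sequential} if there is $q>0$ such that $\Prb(i\in I)=q$ and $\Prb(I=\{i\})\geq\kappa q$ for every player $i$.
\end{definition}

In the \emph{random-order} dynamic, $I$ consists of one uniformly random player, so $\kappa=1$. In the dynamic \emph{with inertia}, each player revises independently with probability $q\in(0,1)$, so $\kappa=(1-q)^{n-1}$. This is at least $1/3$ when $q\leq1/n$.

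\section{Main results}\label{sec:main}

Probabilities are taken over both the perturbation and the play. The initial profile may depend on $g$ but not on the perturbation. Our central result is the following.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is $n_0$ such that the following holds for $n\geq n_0$. Let $g$ be any generic $n$-player game, and suppose that
\[
\frac{50K\log K}{n}\leq\delta\leq\frac1{10}.
\]
Then, for every $\kappa$-sequential best-response dynamic on $g^\delta$ and every initial profile,
\[
\Prb\big(\text{play does not converge}\;\big|\;g^\delta\text{ has a pure Nash equilibrium}\big)\leq \kappa^{-4}\,n\,e^{-(3-\gamma)\delta n}.
\]
\end{theorem}

If $K$ is fixed, $\kappa\geq1/3$ and $\delta\geq(1/3+\eps)\log(n)/n$, then the lower bound on $\delta$ holds for large $n$, and the right-hand side tends to zero for $\gamma$ small enough in terms of $\eps$. The next result shows that $1/3$ cannot be improved for any fixed number of actions.

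\begin{theorem}\label{thm:lower}
Fix $k\geq2$ and $\eps\in(0,1/3)$. For all large $n$ there is a generic game $g_*$, with $n$ players and $k$ actions per player, with the following property. If $0<\delta\leq(1/3-\eps)\log(n)/n$ then, for every $\frac13$-sequential best-response dynamic on $g_*^\delta$ and every initial profile,
\[
\Prb\big(\text{play converges}\;\big|\;g_*^\delta\text{ has a pure Nash equilibrium}\big)\leq n^{-\eps}.
\]
\end{theorem}

In a weakly acyclic game, these dynamics converge almost surely from all initial profiles \citep[see][]{young2004}. To guarantee weak acyclicity we need a constant amount of noise, which we can determine exactly.

\begin{theorem}\label{thm:conn}
Fix $k\geq2$ and $\delta\in(0,1-1/k]$, and consider generic games with $n$ players and $k$ actions per player.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\delta>1-k^{-1/2}$, then there is $c>0$ such that for all large $n$ and every such game $g$,
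\[
\Prb\big(g^\delta\text{ is connected}\;\big|\;g^\delta\text{ has a pure Nash equilibrium}\big)\geq1-e^{-cn}.
\]
If $\delta<1-k^{-1/2}$, then this probability tends to zero for some sequence of such games.
\item The same statements hold with `weakly acyclic' in place of `connected' and $1-k^{-1/4}$ in place of $1-k^{-1/2}$.
\end{enumerate}
\end{theorem}

The endpoint $\delta=1-1/k$ of part (a) is the theorem of \citet{johnston2023} for a fixed number of actions.

\subsection{Other forms of noise}

Since Theorem~\ref{thm:main} is uniform in $g$, it applies to a wide range of distributions on games.

\begin{corollary}\label{cor:mix}
Theorem~\ref{thm:main} remains true if $g^\delta$ is replaced by either of the following random generic games, with given action sets:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item the $\delta$-perturbation of a generic game drawn from an arbitrary distribution;
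\item a game in which the lines have independent winners, and each profile on a line in direction~$i$ wins it with probability at least $\delta/(k_i-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Multiply the inequality in Theorem~\ref{thm:main} by the probability that an equilibrium exists. The resulting inequality is preserved by averaging over $g$, which gives (a). For (b), put $p_i=\delta/(k_i-1)$. If the winner of a line in direction $i$ has distribution $\nu$ before the perturbation, then $v$ wins it afterwards with probability $p_i+(1-k_ip_i)\nu(v)$. Every distribution whose atoms are all at least $p_i$ has this form. Only the winners affect play, so (b) follows from (a).
\end{proof}

In particular, a perturbation with $\delta>1/10$ satisfies the bound that Theorem~\ref{thm:main} gives for $\delta=1/10$. Part (b) also covers shocks to cardinal payoffs.

\begin{corollary}\label{cor:gauss}
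Fix $K$ and let $n$ be large. Take any $n$-player game with at most $K$ actions per player and payoffs in $[0,1]$, and add an independent $N(0,\sigma^2)$ shock to every payoff. If $\sigma\geq(2\log n)^{-1/2}$ then, conditional on a pure Nash equilibrium existing, any $\frac13$-sequential best-response dynamic converges from any given profile with probability at least $1-\exp(-n^{1/(2K)})$. If $0<\sigma\leq(4\log n)^{-1/2}$, then there are two-action games for which this probability tends to zero.
\end{corollary}

\begin{proof}
The winners of distinct lines depend on disjoint sets of shocks. A profile on a line of size $k$ wins it if its shock exceeds $(k-1)/k$ and the other $k-1$ shocks are below $-1/k$. For $\sigma\geq(2\log n)^{-1/2}$, the Gaussian tail estimate shows that this has probability at least
\[
n^{-((k-1)^2+(k-1))/k^2-o(1)}=n^{-1+1/k-o(1)}.
\]
Now apply Corollary~\ref{cor:mix}(b) with $\delta=n^{-1+1/(2K)}$ and $\gamma=1/2$. For the second statement, take $g_*$ with $k=2$, and give payoff 1 to best-responses and 0 to other actions. The shocks reverse each line independently with a common probability $\delta\leq e^{-1/(4\sigma^2)}\leq1/n$, so Theorem~\ref{thm:lower} applies.
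\end{proof}

\subsection{Relationship to earlier work}

\citet{johnston2023} prove connectedness for uniformly random games when $K$ is at most a small multiple of $\sqrt{n/\log n}$, and \citet*{johnston2026} treat uniformly random games with many actions. The part of our argument in Appendix~\ref{app:large} is modelled on the small-or-large dichotomy of the first paper, although we prove it differently because our noise is much sparser. We do not cover the many-actions regime of the second paper.

The closest precedent for convergence in the presence of traps concerns two-action games with independent, identically distributed payoffs and ties. \citet*{amiet2021} show that traps are absent when the probability of a tie is below $2^{3/4}-1$. The fourth root in Theorem~\ref{thm:conn}(b) has the same origin, namely that the smallest trap has four vertices. \citet*{collevecchio2024} show that, for every fixed tie probability in $(0,1)$, play is likely to reach an equilibrium before a trap. The idea that equilibria win this race because they outnumber traps is theirs. In their model all profiles are statistically alike and traps have bounded size. Here an adversary decides where equilibria and traps are likely to occur, and can steer the play towards some regions and away from others, so the comparison has to be made separately at each place that the play visits.

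\citet*{mimun2024} study two-player random games with correlated payoffs. Smoothed analyses of better-response algorithms, such as that of \citet*{boodaghians2018} for network coordination games, bound the running time in potential games, where convergence itself is automatic. Our question is closer in spirit to the study of randomly perturbed graphs begun by \citet*{bohman2003}.

\subsection{Proof approach and intuition for the main results}

\paragraph{Where the threshold comes from.} Suppose that $g$ contains a trap of size four, in which two players cycle and everybody else is content. About $4n$ lines meet this trap, so it survives the perturbation with probability about $e^{-4\delta n}$. A given vertex of the trap becomes an equilibrium if its one outgoing edge is reversed and its other lines are left alone, which has probability of order $\delta e^{-\delta n}$. The second outcome is the more likely one when $e^{3\delta n}\gg1/\delta$, that is, when $\delta$ exceeds about $\log(n)/(3n)$. The game $g_*$ is filled with traps of this kind. The content of Theorem~\ref{thm:main} is that no other game does asymptotically better for the adversary.

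\paragraph{Intuition for Theorem~\ref{thm:main}.} There are three steps. First, we show that a vertex that reaches more than $n^4$ vertices reaches most of the graph, and that every sink is reached from most of the graph. So large traps are very unlikely to coexist with an equilibrium. Second, we compare small traps with sinks. In any small trap we find a vertex that is cheap to turn into a sink, and a route to it from the point of entry. The trap is much less likely than the alternative in which the play is led along this route to a sink. Third, we expose the winner of a line only when a revising player consults it. When the play first touches a trap, none of the lines of that trap has been consulted before, so the comparison is unaffected by the history, however long it is. Summing over time bounds the probability of being trapped by a small multiple of the probability of converging. This relative bound is what allows us to condition on the existence of an equilibrium.

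\paragraph{Intuition for Theorem~\ref{thm:conn}.} A closed set of bounded size $m$ survives with probability about $(1-\delta)^{mn}$, and there are about $k^n$ places to put it. The smallest obstruction to connectedness has $m=2$, and the smallest obstruction to weak acyclicity has $m=4$.

\section{Implications for simple dynamics}\label{sec:simple}

Following \citet{johnston2023}, we call a dynamic \emph{simple} if it is uncoupled, stationary and 1-recall. This means that the players choose their next actions independently, each from a distribution that depends only on her own preference relation and the current profile. Players see their perturbed preferences only. The best-response dynamic with inertia is simple, so taking $q=1/n$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:simple}
Fix $K$ and $\eps>0$, and let $(1/3+\eps)\log(n)/n\leq\delta\leq1/10$. There is a simple dynamic for which, conditional on $g^\delta$ having a pure Nash equilibrium, play converges with probability $1-o(1)$. This holds uniformly over generic $n$-player games $g$ with at most $K$ actions per player, and over initial profiles.
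\end{corollary}

More noise permits more frequent revision. For example, if $q\leq\delta/2$ then Theorem~\ref{thm:main} with $\gamma=2/5$ bounds the failure probability by $ne^{-\delta n/2}$.

The noise level in Corollary~\ref{cor:simple} is optimal among all simple dynamics up to the logarithmic factor. The proof adapts the argument of \citet{hart2006}.

\begin{proposition}\label{prop:simple}
Let $0<\delta=o(1/n)$, and for each $n$ take any simple dynamic for $n$-player two-action games. Then there are a generic game $g$ and an initial profile such that, conditional on $g^\delta$ having a pure Nash equilibrium, play fails to converge with probability at least $1/5-o(1)$.
\end{proposition}

\begin{proof}
Let $\eta$ be the largest conditional failure probability over all $g$ and all initial profiles. We use actions $\{0,1\}$ and specify games by their best-responses, giving payoff 1 to a best-response and 0 otherwise.

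In the game $g_0$, players $5,\dots,n$ always prefer 0, and players 3 and 4 want to match each other. Player 1 wants to match player 2. Player 2 wants to differ from player 1 if $a_3=0$, and to match her if $a_3=1$. Then $(0,0,1,1,0,\dots,0)$ is an equilibrium. Let $Q$ be the set of four profiles with $a_3=\dots=a_n=0$. At each $v\in Q$ exactly one player $j(v)$ is not best-responding, and $j(v)\in\{1,2\}$.

For $v\in Q$, form $g_v$ from $g_0$ by changing the preferences of $j(v)$ alone. She now prefers her action in $v$ if $a_3=0$, and wants to differ from the other member of $\{1,2\}$ if $a_3=1$. Then $v$ is the unique pure equilibrium of $g_v$. It is an equilibrium of $g_v^\delta$ with probability $(1-\delta)^n=1-o(1)$, and the expected number of other pure equilibria is at most $(1+15\delta)(1+\delta)^{n-4}-1=o(1)$. So play in $g_v^\delta$ settles at $v$ with probability at least $1-\eta-o(1)$.

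Under a simple dynamic, play is a time-homogeneous Markov chain, so it can settle at $v$ with positive probability only if every player keeps her action at $v$ with probability one. Let $H_v$ be the event that all players other than $j(v)$ do so. This event depends only on the perturbed preferences of those players, which have the same joint distribution in $g_0^\delta$ as in $g_v^\delta$. Hence, with probability at least $1-4\eta-o(1)$, all four events $H_v$ hold in $g_0^\delta$, the game $g_0^\delta$ has a pure equilibrium, and $Q$ contains none. Play started in $Q$ then never leaves $Q$. Thus $\eta\geq1-4\eta-o(1)$.
\end{proof}

\section{Discussion}\label{sec:disc}

With many players and boundedly many actions, the Hart--Mas-Colell obstruction to convergence from a given profile is removed by a perturbation of vanishing size, whichever game we start from. This conclusion has three limitations.

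First, it concerns the equilibria of the perturbed game. At the threshold, any particular equilibrium of $g$ is likely to be destroyed, and $g^\delta$ may have no pure equilibrium at all. Those that it does have are usually approximate equilibria of $g$: by a union bound, the probability that $g^\delta$ has a pure equilibrium at which $\alpha n$ or more players are not best-responding in $g$ is at most $(K\delta^\alpha)^n$. Second, the noise is independent across lines, so it does not preserve restrictions such as anonymity or local interaction. Third, we do not bound the time that convergence takes.

Two questions about thresholds remain open. We do not know whether some simple dynamic succeeds as soon as $\delta n\to\infty$. We also do not know whether vanishing noise suffices for the dynamic with inertia when the revision probability is a fixed constant.

\appendix

\section{Proof of Theorem~\ref{thm:main}: preliminaries}\label{app:prelim}

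Throughout the appendices, graph-theoretic terms refer to the best-response graph of $g^\delta$ unless we say otherwise. The winner of a line in $g$ is called its \emph{base winner}. We put
\[
\lambda=\delta n\qquad\text{and}\qquad p=\delta/(K-1).
\]
The winners of distinct lines are independent. A vertex wins each of its lines with probability at least $p$, and loses it with probability at least $\delta$. In particular $K\leq1/p$. We write $\cN$ for the event that there is a sink, so that $\Prb(\cN)\geq p^n$.

Let $R^+(a)$ be the set of vertices that $a$ reaches, let $R^-(a)$ be the set of vertices that reach~$a$, and let $d^+(a)$ be the out-degree of $a$. A set is closed if and only if it contains the winner of every line that meets it. Consequently, whether a given set is a trap, or equals $R^+(a)$, depends only on the winners of the lines that meet it.

A line is \emph{private} to $S\subseteq V$ if it contains exactly one vertex of $S$. The following edge-isoperimetric estimate is a standard consequence of the entropy inequality of \citet{han1978}.

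\begin{lemma}\label{lem:iso}
Let $S\subseteq V$ have size $m\geq1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item There are at most $m\log_2m$ pairs $(v,\ell)$ such that $v\in S\cap\ell$ and $\ell$ is not private to $S$. Hence at least $m(n-\log_2m)$ lines are private to $S$.
\item If $S$ is closed, then $\sum_{v\in S}d^+(v)\leq\frac12m\log_2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=(X_1,\dots,X_n)$ be uniform on $S$, and let $H$ denote entropy in bits. Then
\[
\frac1m\sum_{v\in S}\sum_{i=1}^n\log_2|\ell_i(v)\cap S|=\sum_{i=1}^nH(X_i\mid X_{-i})\leq\sum_{i=1}^nH(X_i\mid X_1,\dots,X_{i-1})=\log_2m.
\]
Each pair in (a) contributes at least 1 to the double sum. For (b), a line with $j\geq1$ vertices in a closed set $S$ contributes $j-1$ to the sum of out-degrees and $j\log_2j\geq2(j-1)$ to the double sum.
\end{proof}

\begin{lemma}\label{lem:follow}
Fix a generic game and a directed path $v_1\to\dots\to v_r$ in its best-response graph. If a $\kappa$-sequential dynamic is at $v_1$, then with probability at least $\prod_{s<r}\kappa/d^+(v_s)$ its next $r-1$ changes of profile take it to $v_2,\dots,v_r$ in turn.
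\end{lemma}

\begin{proof}
Play stays at $v_s$ until one of the $d^+(v_s)$ players who are not best-responding revises. In each period this has probability at most $qd^+(v_s)$. With probability at least $\kappa q$, the player who leads to $v_{s+1}$ revises alone.
\end{proof}

We combine Lemma~\ref{lem:follow} with the following consequence of Jensen's inequality, valid for bounded random variables $X_s\geq1$ with any joint distribution:
\begin{equation}\label{eq:jensen}
\E\prod_sX_s^{-1}\geq\exp\Big(-\sum_s\E\log X_s\Big)\geq\prod_s(\E X_s)^{-1}.
\end{equation}

Finally, we describe the \emph{forward exploration}. We begin with a set of \emph{known} vertices, and possibly some exposed lines whose winners are known. While some unexposed line contains a known vertex, we choose such a line by a fixed rule, expose its winner, and declare the winner known. This step is a \emph{test} if the line contained exactly one known vertex $y$ beforehand, and the test \emph{succeeds} if $y$ loses the line. The final known set $S$ is the smallest closed set containing the initial one. Each success adds a known vertex, so there are fewer than $|S|$ successes. Every line that is private to $S$, and was not exposed initially, is exposed in a test.

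\section{Proof of Theorem~\ref{thm:main}: ruling out large traps}\label{app:large}

The aim of this section is the following result, in which we do not assume that $\delta\leq1/10$.

\begin{proposition}\label{prop:large}
Suppose that $n$ exceeds a sufficiently large absolute constant and that $pn\geq50\log K$. Conditional on $\cN$, with probability at least $1-e^{-n}$, every vertex $a$ with $|R^+(a)|>n^4$ reaches every sink.
\end{proposition}

We assume these hypotheses for the rest of the section. They imply that $pn\geq21$ and $K\leq1/p\leq n$. We use one result from percolation theory.

\begin{theorem*}[{\citealp[Theorem 3.2]{fill1993}}]
Fix $c\geq e$. Orient the edges of $\{0,1\}^d$ away from $(0,\dots,0)$, and keep each independently with probability $c/d$. As $d\to\infty$, the probability that there is a directed path from $(0,\dots,0)$ to $(1,\dots,1)$ tends to $(1-x)^2$, where $x\in(0,1)$ solves $x=e^{c(x-1)}$.
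\end{theorem*}

For $c=3$ we have $x<0.06$, so the limit exceeds $0.88$.

\begin{lemma}\label{lem:dich}
With probability at least $1-e^{-n^2/300}$, each of the sets $R^+(a)$ and $R^-(a)$, for $a\in V$, has size either at most $n^4$ or more than $|V|/2$.
\end{lemma}

\begin{proof}
Partition $[n]$ into $J_1$ and $J_2$, each of size at least $\lfloor n/2\rfloor$. For $J\in\{J_1,J_2\}$, a \emph{$J$-slice} is a set obtained by fixing all coordinates outside $J$. Each $J_1$-slice meets each $J_2$-slice in exactly one vertex. Let $f_J(x)$ be the fraction of the $J$-slice of $x$ that $x$ reaches by paths inside that slice.

We first show that $\E f_J(x)\geq0.85$. All but an $o(1)$ fraction of the vertices $y$ in the slice differ from $x$ in $d\geq n/7$ coordinates. For such a $y$, consider the $d$-dimensional cube of profiles that agree with $x$ or with $y$ in each coordinate. Its edges lie on distinct lines. So, independently and with probability at least $p\geq3/d$, each of them is an edge of the best-response graph directed towards $y$. By the theorem above, $x$ reaches $y$ inside this cube with probability at least $0.87$. Averaging over $y$ gives the bound.

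Now fix $a$ and $J$. Expose all lines whose direction is outside $J$, and then treat the $J$-slices one at a time. At stage $s$, choose a vertex $x_s$ that lies in an untreated slice and that $a$ reaches using exposed lines only, and expose all the lines inside its slice. Stop when there is no such vertex. At that point the set reached through exposed lines is closed, so the treated slices are exactly those that meet $R^+(a)$.

Given the past, $f_J(x_s)$ lies in $[0,1]$ and has mean at least $0.85$. By the Azuma--Hoeffding inequality, the probability that there are at least $L$ stages and $\sum_{s\leq L}f_J(x_s)<0.8L$ is at most $e^{-L/200}$. Summing over $L\geq n^2$, the following holds with failure probability at most $201e^{-n^2/200}$:
\begin{quote}
$(\ast)$ if $R^+(a)$ meets at least $n^2$ of the $J$-slices, then it contains at least a $0.8$ fraction of the union of the $J$-slices that it meets.
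\end{quote}

Suppose that $(\ast)$ holds for both $J_1$ and $J_2$, and that $|R^+(a)|>n^4$. A vertex is determined by its two slices, so $R^+(a)$ meets more than $n^2$ slices of one kind, say $J_1$-slices. It therefore contains a $0.8$ fraction of some $J_1$-slice, and so meets a $0.8$ fraction of all the $J_2$-slices. These number at least $0.8\cdot2^{\lfloor n/2\rfloor}\geq n^2$, so $|R^+(a)|\geq0.64|V|$.

The same argument with all paths reversed applies to $R^-(a)$. The total failure probability is at most $804K^ne^{-n^2/200}\leq e^{-n^2/300}$.
\end{proof}

\begin{lemma}\label{lem:sink}
For each $v\in V$, we have $\Prb\big(|R^-(v)|\leq n^4\;\big|\;v\text{ is a sink}\big)\leq e^{-pn^2/16}$.
\end{lemma}

\begin{proof}
Condition on $v$ being a sink, and regard its $n$ lines as exposed. These lines lie inside $R^-(v)$, so $|R^-(v)|>n$. We explore backwards. Call a vertex known if it reaches $v$ using exposed lines only, and keep exposing lines that contain a known vertex. The final known set is $R^-(v)$. Call a step a trial if the line contained exactly one known vertex. With conditional probability at least $p$ that vertex wins the line, in which case the known set grows.

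Suppose that $|R^-(v)|=m\leq n^4$. By Lemma~\ref{lem:iso}(a), at least $mn/2$ lines are private to $R^-(v)$, and each of them is exposed in a trial. The known set grows fewer than $m$ times. Since $pn\geq4$, the Chernoff bound shows that this has probability at most
\[
\Prb\big(\mathrm{Bin}(\lceil mn/2\rceil,p)\leq m\big)\leq e^{-pmn/16}.
\]
Summing over $m\geq n+1$ and using $e^{-pn/16}\leq1/2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Suppose that the conclusion of Lemma~\ref{lem:dich} holds and that $|R^-(v)|>n^4$ for every sink $v$. If $|R^+(a)|>n^4$ and $v$ is a sink, then $R^+(a)$ and $R^-(v)$ each contain more than half of $V$. They therefore intersect, and $a$ reaches $v$. We have $\Prb(\cN)\geq n^{-n}$, and $\Prb(v\text{ is a sink})\leq\Prb(\cN)$ for each $v$. So the conditional failure probability is at most
\[
n^ne^{-n^2/300}+K^ne^{-pn^2/16}\leq n^ne^{-n^2/300}+K^{-2n}\leq e^{-n}.\qedhere
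\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: comparing small traps with sinks}\label{app:compare}

The comparison in this section involves only the random game, and not the play.

\begin{definition}[Route]
A \emph{route} of length $r\geq1$ is a sequence $\pi=(\ell_1,v_1,\dots,\ell_r,v_r)$ of distinct lines and distinct vertices such that $v_1\in\ell_1$, the line $\ell_s$ contains $v_{s-1}$ and $v_s$ for $2\leq s\leq r$, and $v_r\notin\ell_s$ for $s<r$.
\end{definition}

A route is a geometric object, and its steps need not be edges of the best-response graph. We attach two events to it.

\begin{definition}[Event $E(\pi)$]
Let $E(\pi)$ be the event that $v_s$ wins $\ell_s$ for each $s<r$ and that $v_r$ is a sink. On this event $v_1\to\dots\to v_r$ is a directed path. The \emph{weight} of $\pi$ is
\[
\mu(\pi)=\Prb(E(\pi))\cdot\E\Big[\prod_{s<r}\frac1{d^+(v_s)}\;\Big|\;E(\pi)\Big].
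\]
\end{definition}

\begin{definition}[Event $A(\pi,m)$]
For $m\geq4$, let $A(\pi,m)$ be the event that the following hold, where $O$ is the set of directions in which $v_r$ loses its line:
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $v_s$ wins $\ell_s$ for each $s<r$;
\item if $m\geq7$ then $1\leq|O|\leq(m-1)/6$, and if $m\leq6$ then $O$ has a single element, which is the direction of one of $\ell_1,\dots,\ell_r$;
\item $v_1,\dots,v_r$ lie in a common trap of size $m$.
\end{enumerate}
\end{definition}

Condition (A2) says that $v_r$ is cheap to turn into a sink. However we enter a trap, there is a route to such a vertex.

\begin{lemma}\label{lem:route}
Let $T$ be a trap of size $m$ and let $\ell$ be a line that meets $T$. Then $m\geq4$, and there is a route $\pi$ with first line $\ell$ and all vertices in $T$ for which $A(\pi,m)$ holds.
\end{lemma}

\begin{proof}
The winner $u$ of $\ell$ lies in $T$. Take a directed cycle through $u$, and traverse it starting at $u$. Consecutive edges have different directions, because the head of an edge wins the line containing that edge. Every direction that is used is used at least twice, because the corresponding coordinate returns to its initial value. Hence the cycle has at least four edges, so $m\geq4$, and at least two of its edges repeat the direction of an earlier edge.

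We choose a target $z\in T$ and a directed path from $u$ to $z$. Suppose first that $m\leq6$. All out-degrees in $T$ are positive, and by Lemma~\ref{lem:iso}(b) their sum is less than $m+2$. So at most one vertex of $T$ has out-degree above 1. One of the two repeating edges therefore starts at a vertex $z$ of out-degree 1, and we take the part of the cycle from $u$ to $z$. If instead $m\geq7$, let $z$ have minimum out-degree in $T$, and take any directed path from $u$ to $z$. Here Lemma~\ref{lem:iso}(b) gives $d^+(z)\leq\lfloor\frac12\log_2m\rfloor\leq(m-1)/6$.

Write the path as $u=u_1\to\dots\to u_L=z$. Put $\ell_1=\ell$, and for $s\geq2$ let $\ell_s$ be the line through $u_{s-1}$ and $u_s$. The winner of $\ell_s$ is $u_s$, so these lines are distinct. Let $r$ be the least index with $z\in\ell_r$, and set
\[
\pi=(\ell_1,u_1,\dots,\ell_{r-1},u_{r-1},\ell_r,z).
\]
This is a route satisfying (A1) and (A3), and it satisfies (A2) if $m\geq7$. Let $m\leq6$. If $r=L$, then the direction of the edge leaving $z$ is that of one of $\ell_2,\dots,\ell_r$, by the choice of $z$. If $r<L$, then $z$ loses $\ell_r$ to $u_r$, so the unique edge leaving $z$ lies in $\ell_r$. In both cases (A2) holds.
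\end{proof}

The next lemma is the key estimate. Nothing is assumed in it about the game $g$ near the route.

\begin{lemma}\label{lem:compare}
Let $\gamma\in(0,1)$ and let $n$ be large in terms of $\gamma$. Suppose that $\delta\leq1/10$, $p\geq1/n$ and $\lambda\geq\frac13\log n$, and put
\[
\beta=n^{1/3}e^{-(1-\gamma/6)\lambda}.
\]
Then, for $4\leq m\leq n^4$ and every route $\pi$ of length $r\leq m$,
\[
\Prb(A(\pi,m))\leq\frac{\beta^{m-1}}m\,\mu(\pi).
\]
\end{lemma}

\begin{proof}
We may assume that $\lambda\geq10$. Put $h=m\log_2m+1$. Let $d_s$ be the out-degree of $v_s$ in the unperturbed game $g$, and put $D=\sum_{s<r}d_s$. Call $\ell_1,\dots,\ell_{r-1}$ and the $n$ lines through $v_r$ the \emph{fixed} lines. These lines are distinct, and their winners determine whether $E(\pi)$, (A1) and (A2) hold.

\medskip\noindent\emph{Step 1: a lower bound on the weight.} For $s<r$, let $c_s$ be the number of fixed lines through $v_s$. Each of these lines contains a second vertex of the route, except possibly for $\ell_1$ when $s=1$. Lemma~\ref{lem:iso}(a), applied to $\{v_1,\dots,v_r\}$, gives $\sum_{s<r}c_s\leq h$. A line of which $v_s$ is the base winner is lost with probability $\delta$, so
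\[
\E\big[d^+(v_s)\mid E(\pi)\big]\leq\lambda+d_s+c_s\leq\lambda e^{(d_s+c_s)/\lambda}.
\]
By \eqref{eq:jensen},
\begin{equation}\label{eq:weight}
\mu(\pi)\geq\Prb(E(\pi))\,\lambda^{-m}e^{-(D+h)/\lambda}.
\end{equation}

\medskip\noindent\emph{Step 2: the fixed lines.} The vertex $v_r$ wins each of its lines with probability at least $1/n$. So the probability that (A1) holds and that $v_r$ loses exactly the lines in a prescribed set of $j$ directions is at most $n^j\Prb(E(\pi))$. If $m\geq7$, there are at most $n^j$ such sets for each $j\leq(m-1)/6$. If $m\leq6$, then (A2) allows at most six sets, each of size one. In both cases,
\begin{equation}\label{eq:fixed}
\Prb\big(\text{(A1) and (A2)}\big)\leq6n^{(m-1)/3}\,\Prb(E(\pi)).
\end{equation}

\medskip\noindent\emph{Step 3: the rest of the trap.} Condition on any winners of the fixed lines for which (A1) and (A2) hold. Run the forward exploration with the fixed lines exposed initially, and with their winners and $v_1,\dots,v_r$ known initially. Call a test \emph{special} if its known vertex is not the base winner of the line. Let $U$, $U'$ and $S$ count the tests, special tests and successes so far, and put
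\[
\Phi=\lambda^{-S}\exp\big((\delta-1/n)U+U'\big).
\]
A test that is not special succeeds with probability $\delta$, so it multiplies $\Phi$ by a factor with conditional mean
\[
e^{\delta-1/n}(1-\delta+\delta/\lambda)=e^{\delta-1/n}(1-\delta+1/n)\leq1.
\]
A special test fails with probability at most $\delta$, so the corresponding mean is at most $e^{1+\delta}(\delta+1/\lambda)\leq e^{1.1}/5<1$. Thus $\Phi$ is a supermartingale, and its final value has mean at most 1.

Suppose that (A3) holds, with trap $T$. Then the final known set is $T$, and $S\leq m$. The only fixed lines that can be private to $T$ are $\ell_1$ and the lines through $v_r$. So Lemma~\ref{lem:iso}(a) gives $U\geq(m-1)n-h$. Next, there are $D$ pairs $(v_s,\ell)$ such that $s<r$, $v_s\in\ell$, and $v_s$ is not the base winner of $\ell$. In all but at most $h$ of them, $\ell$ is private to $T$ and different from $\ell_1$. Such a line is not fixed, so it is exposed in a special test. Hence $U'\geq(D-h)^+$, where $x^+=\max\{x,0\}$. By Markov's inequality, the conditional probability of (A3) is at most
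\begin{equation}\label{eq:rest}
\lambda^m\exp\big(-(\lambda-1)(m-1)+\delta h-(D-h)^+\big).
\end{equation}

\medskip\noindent\emph{Step 4: combining the bounds.} We have $(D+h)/\lambda\leq(D-h)^++2h/\lambda$. So $D$, which is the only quantity in \eqref{eq:weight}--\eqref{eq:rest} other than $\Prb(E(\pi))$ that depends on $g$, drops out of the ratio:
\[
\frac{m\,\Prb(A(\pi,m))}{\mu(\pi)}\leq6m\,n^{(m-1)/3}\lambda^{2m}\exp\big(-(\lambda-1)(m-1)+\delta h+2h/\lambda\big).
\]
Since $m\leq n^4$, we have $h\leq5m\log_2n$, and so $2h/\lambda\leq44m$. Also $6m\leq e^m$. The right-hand side is therefore at most
\[
\big(n^{1/3}e^{-\lambda}\big)^{m-1}\exp\Big(m\Big(2\log\lambda+46+\frac{5\lambda\log_2n}n\Big)\Big).
\]
As $\lambda\geq\frac13\log n$, the inner bracket is at most $\gamma\lambda/8$ for large $n$. The lemma follows because $m\leq\frac43(m-1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: following the play}\label{app:play}

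We now transfer the comparison to the dynamic.

\begin{lemma}\label{lem:play}
Under the hypotheses of Lemma~\ref{lem:compare}, for every $\kappa$-sequential dynamic, every initial profile, and $4\leq m\leq n^4$,
\[
\Prb(\text{play visits a trap of size }m)\leq\kappa^{-m}\beta^{m-1}\,\Prb(\text{play converges}).
\]
\end{lemma}

\begin{proof}
Say that the lines $\ell_i(a^t)$ with $i\in I_t$ are \emph{consulted} at time $t$. Let $\cF_t$ be the history consisting of $I_0,\dots,I_{t-1}$ and the winners of the lines consulted before time $t$. It determines $a^0,\dots,a^t$. Given $\cF_t$, the winners of the remaining lines are independent, have their original distributions, and are independent of $I_t,I_{t+1},\dots$.

Call a vertex \emph{fresh} at time $t$ if none of its lines has been consulted before time $t$. Let $\mathcal R_r(t,i)$ be the set of routes of length $r$ whose first line is $\ell_i(a^t)$ and whose vertices are all fresh at time $t$. This set is determined by $\cF_t$. Define
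\[
Z_r=q\sum_{t\geq0}\sum_{i=1}^n\E\sum_{\pi\in\mathcal R_r(t,i)}\mu(\pi).
\]
We bound both probabilities in the lemma in terms of these sums.

\medskip\noindent\emph{Traps.} Suppose that play visits a trap $T$ of size $m$. Almost surely some line meeting $T$ is then consulted. Let $t$ be the first time at which this happens, and let $\ell_i(a^t)$ be such a line, with $i\in I_t$. All vertices of $T$ are fresh at time $t$. By Lemma~\ref{lem:route}, there are $r\leq m$ and $\pi\in\mathcal R_r(t,i)$ such that $A(\pi,m)$ holds with a trap consisting of fresh vertices.

Given $\cF_t$, and for a given $\pi$, this last event depends only on lines that have not been consulted. Its conditional probability is therefore at most the unconditional probability of $A(\pi,m)$. It is also independent of the event $i\in I_t$, which has probability $q$. A union bound and Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:trapZ}
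\Prb(\text{play visits a trap of size }m)\leq\frac{\beta^{m-1}}m\sum_{r=1}^mZ_r.
\end{equation}

\medskip\noindent\emph{Sinks.} Fix $r$. For a route $\pi$ of length $r$, let $G(t,i,\pi)$ be the event that $\pi\in\mathcal R_r(t,i)$, that $I_t=\{i\}$, that $E(\pi)$ holds, and that the sequence $a^{t+1},a^{t+2},\dots$ with consecutive repetitions deleted is $v_1,\dots,v_r$. The first three conditions imply that $a^{t+1}=v_1$. The event $E(\pi)$ and the out-degrees $d^+(v_s)$ depend only on lines through the vertices of $\pi$, which have not been consulted if $\pi\in\mathcal R_r(t,i)$. So, by Lemma~\ref{lem:follow},
\[
\Prb\big(G(t,i,\pi)\mid\cF_t\big)\geq q\kappa^r\mu(\pi)\qquad\text{whenever }\pi\in\mathcal R_r(t,i).
\]

For fixed $r$, the events $G(t,i,\pi)$ are pairwise disjoint. Indeed, on $G(t,i,\pi)$ the vertices $v_1,\dots,v_r$ are the last $r$ terms of the whole sequence of play with consecutive repetitions deleted. By freshness, $t$ is the first time at which a line through $v_1$ is consulted. The set $I_t$ determines $i$, and $a^t$, $i$ and the vertices $v_s$ determine the lines of $\pi$. Each of the events implies that play converges, so
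\begin{equation}\label{eq:sinkZ}
\kappa^rZ_r\leq\Prb(\text{play converges}).
\end{equation}
The lemma follows from \eqref{eq:trapZ} and \eqref{eq:sinkZ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\kappa^{-4}ne^{-(3-\gamma)\lambda}$. We may assume that $\eta<1$. Then $\lambda\geq\frac13\log n$ and $\kappa^{-1}n^{1/3}\leq e^{(1-\gamma/3)\lambda}$, so $\beta/\kappa\leq e^{-\gamma\lambda/6}\leq1/2$ for large $n$. The assumption on $\delta$ gives $pn\geq50\log K$, so Proposition~\ref{prop:large} and Lemma~\ref{lem:play} both apply.

From every profile there is a directed path to a sink or a trap, and the dynamic follows it with positive probability. Since $V$ is finite, play almost surely either converges or visits a trap. If there is a sink and the conclusion of Proposition~\ref{prop:large} holds, then every trap has size at most $n^4$. Every trap has size at least 4, by Lemma~\ref{lem:route}. As $\Prb(\text{play converges})\leq\Prb(\cN)$, we obtain
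\[
\Prb(\text{play does not converge}\mid\cN)\leq e^{-n}+\sum_{m\geq4}\kappa^{-m}\beta^{m-1}\leq e^{-n}+2\kappa^{-4}\beta^3=e^{-n}+2e^{-\gamma\lambda/2}\eta.
\]
Since $\delta\leq1/10$, we have $\eta\geq e^{-3n/10}$. The right-hand side is thus at most $\eta$ for large $n$.
\end{proof}

\section{On the tightness of Theorem~\ref{thm:main}}\label{app:tight}

We define $g_*$ by its best-responses, ranking the other actions in any generic way. Each player has action set $\mathbb Z_k$.
\begin{itemize}[itemsep=0pt]
\item Player 1's best-response is 0 if $a_2=0$, and 1 otherwise.
\item Player 2's best-response is 1 if $a_1=0$, and 0 otherwise.
\item For $i\geq3$, player $i$'s best-response is the action that makes $a_3+\dots+a_n=0$.
\end{itemize}
A \emph{site} is a set of $k^2$ profiles obtained by fixing $a_3,\dots,a_n$ with sum zero. There are $k^{n-3}$ sites. No line meets two sites, so events that depend on the lines meeting different sites are independent. The base winner of a line that meets a site lies in that site.

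The \emph{square} of a site consists of its four profiles with $a_1,a_2\in\{0,1\}$. It meets $4n-4$ lines. In $g_*$ it is a trap, in which every vertex has out-degree 1 and $(a_1,a_2)$ follows the cycle
\[
(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0).
\]
In $g_*$, every vertex of a site has out-degree 1 or 2 and reaches the square in at most two steps.

Let $\rho$ be the probability that a given site contains a sink of $g_*^\delta$. A sink in a site must keep its $n-2$ lines in directions $3,\dots,n$ and gain at least one other line. For a vertex of the square, it is enough to gain one line and keep the rest. Hence
\begin{equation}\label{eq:rho}
\frac\delta k(1-\delta)^n\leq\rho\leq k^2\delta(1-\delta)^{n-2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the terminology of Appendix~\ref{app:play}. Let $F(t,i)$ be the event that $\ell_i(a^t)$ meets a site whose vertices are all fresh at time $t$. This event is determined by $\cF_t$. Put $Z=q\sum_{t,i}\Prb(F(t,i))$. By considering the first time at which a line meeting a given site is consulted, we see that play converges to a sink in a site with probability at most $\rho Z$.

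To bound $Z$, condition on a history $\cF_t$ for which $F(t,i)$ holds, and let $C$ be the site in question. In $g_*$, choose a path in $C$ with at most two edges from the base winner of $\ell_i(a^t)$ to the square. Let $G(t,i)$ be the event that $F(t,i)$ holds and that
\begin{itemize}[itemsep=0pt]
\item the perturbation leaves unchanged the line $\ell_i(a^t)$, the lines containing the edges of the path, and the lines meeting the square;
\item $I_t=\{i\}$, and play then follows the path to the square.
\end{itemize}
The first condition involves at most $4n$ lines, none of which has been consulted. Given this condition, each vertex of $C$ has expected out-degree at most $2+\lambda$. By Lemma~\ref{lem:follow} and \eqref{eq:jensen},
\[
\Prb(G(t,i))\geq q\theta\,\Prb(F(t,i)),\qquad\text{where }\theta=\frac{(1-\delta)^{4n}}{27(2+\lambda)^2}.
\]
On $G(t,i)$, exactly one player wants to move at each vertex of the square, so play never leaves the square once it arrives there. Thus play stays in $C$ from time $t+1$ onwards, and no line consulted after time $t$ meets a site of fresh vertices. The events $G(t,i)$ are therefore pairwise disjoint, and $Z\leq1/\theta$.

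Since $\lambda\leq(1/3-\eps)\log n$, we have $(1-\delta)^{-3n-2}\leq2n^{1-3\eps}$ for large $n$. So \eqref{eq:rho} gives $\rho/\theta\leq\delta n^{1-2\eps}$. A vertex outside the sites loses at least $n-2$ lines in $g_*$, so the probability that some such vertex is a sink is at most $k^n\delta^{n-2}\leq\delta$. Hence
\[
\Prb(\text{play converges})\leq2\delta n^{1-2\eps}=2\lambda n^{-2\eps}.
\]
On the other hand, \eqref{eq:rho} gives $\rho k^{n-3}\geq\delta k^{n-4}/n\geq\lambda$ for large $n$. By the independence of the sites, $\Prb(\cN)\geq1-e^{-\lambda}\geq\lambda/(1+\lambda)$. The conditional probability of convergence is therefore at most $2(1+\lambda)n^{-2\eps}\leq n^{-\eps}$.
\end{proof}

\section{Connectedness and weak acyclicity of perturbed games}\label{app:conn}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
Put $m_0=2$ in part (a) and $m_0=4$ in part (b). The two cases of each part are then $k(1-\delta)^{m_0}<1$ and $k(1-\delta)^{m_0}>1$.

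\medskip\noindent\emph{Above the threshold.} Suppose that $k(1-\delta)^{m_0}<1$. Since $k$ and $\delta$ are fixed, Proposition~\ref{prop:large} applies for large $n$. Assume that its conclusion holds and that there is a sink. If the game lacks the property in question, then there is a vertex $a$ such that
\begin{equation}\label{eq:bad}
m_0\leq|R^+(a)|\leq n^4\quad\text{and some sink lies outside }R^+(a).
\end{equation}
In (a) we take a non-sink that fails to reach some sink, and in (b) we take a vertex of a trap.

Condition on $R^+(a)=X$. This event depends only on the lines that meet $X$. A sink outside $X$ lies on none of these lines, because $X$ contains all their winners. The existence of a sink none of whose lines meets $X$ is independent of the conditioning, and has probability at most $\Prb(\cN)$. So the probability of \eqref{eq:bad} is at most $\Prb(\cN)\,\Prb(m_0\leq|R^+(a)|\leq n^4)$.

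Run the forward exploration from $a$, with $U$ tests and $S$ successes. Each test succeeds with conditional probability at least $\delta$, so $n^{-S}(1-\delta+\delta/n)^{-U}$ is a supermartingale. If $|R^+(a)|=m\leq n^4$, then at the end $S\leq m$ and, by Lemma~\ref{lem:iso}(a), $U\geq m(n-4\log_2n)$. By Markov's inequality,
\[
\Prb\big(|R^+(a)|=m\big)\leq\Big(n(1-\delta+\delta/n)^{n-4\log_2n}\Big)^m.
\]
The expression in brackets is $(1-\delta)^ne^{o(n)}$. Summing over $m\geq m_0$ and over the $k^n$ choices of $a$, the conditional failure probability is at most
\[
e^{-n}+\big(k(1-\delta)^{m_0}\big)^ne^{o(n)}.
\]
This is exponentially small, uniformly in $g$.

\medskip\noindent\emph{Below the threshold.} Suppose that $k(1-\delta)^{m_0}>1$, and take $g=g_*$. By \eqref{eq:rho} we have $\rho k^{n-3}\to\infty$, so $\Prb(\cN)\to1$.

For (b), each of the $k^{n-3}$ squares remains a trap independently with probability at least $(1-\delta)^{4n}$. So with probability tending to 1 there is a trap, and the game is not weakly acyclic.

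For (a), let $x\to y$ be an edge of a square. With probability at least $(\delta/k)(1-\delta)^{2n}$, the vertex $y$ gains the one line that it loses in $g_*$, and all other lines through $x$ or $y$ are unchanged. Then $y$ is a sink and $R^+(x)=\{x,y\}$. With probability tending to 1 this happens in at least two sites. The non-sink $x$ in one of them does not reach the sink in the other, so the game is not connected.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amiet et~al.(2021)Amiet, Collevecchio, Scarsini, and Zhong]{amiet2021}
B.~Amiet, A.~Collevecchio, M.~Scarsini, and Z.~Zhong. Pure Nash equilibria and best-response dynamics in random games. \emph{Mathematics of Operations Research}, 46:1552--1572, 2021.

\bibitem[Bohman et~al.(2003)Bohman, Frieze, and Martin]{bohman2003}
T.~Bohman, A.~Frieze, and R.~Martin. How many random edges make a dense graph Hamiltonian? \emph{Random Structures \& Algorithms}, 22:33--42, 2003.

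\bibitem[Boodaghians et~al.(2018)Boodaghians, Kulkarni, and Mehta]{boodaghians2018}
S.~Boodaghians, R.~Kulkarni, and R.~Mehta. Smoothed efficient algorithms and reductions for network coordination games. arXiv:1809.02280, 2018.

\bibitem[Collevecchio et~al.(2024)Collevecchio, Nguyen, and Zhong]{collevecchio2024}
A.~Collevecchio, T.-M.~Nguyen, and Z.~Zhong. Finding pure Nash equilibria in large random games. arXiv:2406.09732, 2024.

\bibitem[Fill and Pemantle(1993)]{fill1993}
J.~A.~Fill and R.~Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. \emph{Annals of Applied Probability}, 3:593--629, 1993.

\bibitem[Han(1978)]{han1978}
T.~S.~Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 36:133--156, 1978.

\bibitem[Hart and Mas-Colell(2003)]{hart2003}
S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{American Economic Review}, 93:1830--1836, 2003.

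\bibitem[Hart and Mas-Colell(2006)]{hart2006}
S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games and Economic Behavior}, 57:286--303, 2006.

\bibitem[Johnston et~al.(2023)Johnston, Savery, Scott, and Tarbush]{johnston2023}
T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023.

\bibitem[Johnston et~al.(2026)Johnston, Savery, Scott, and Tarbush]{johnston2026}
T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.

\bibitem[Mimun et~al.(2024)Mimun, Quattropani, and Scarsini]{mimun2024}
H.~A.~Mimun, M.~Quattropani, and M.~Scarsini. Best-response dynamics in two-person random games with correlated payoffs. \emph{Games and Economic Behavior}, 145:239--262, 2024.

\bibitem[Spielman and Teng(2004)]{spielman2004}
D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

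\bibitem[Young(2004)]{young2004}
H.~P.~Young. \emph{Strategic Learning and its Limits}. Oxford University Press, 2004.

\end{thebibliography}

\end{document}
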